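# Linear Separation by Chance and the Upper Bound Conjecture for Half-Space Arrangements

Claude

*Autonomous unpublished manuscript*

A linear classifier can separate two samples perfectly even when they come from the same distribution. Cover's theorem gives the probability of this event for equally likely classes. For unequal classes the probability depends on the data, through the number of subsets of each size that a hyperplane can cut off. We determine the worst case. For every sample size $N$, dimension $d$ and class probability, the chance of separation is at most the chance that the label sequence has at most $d+1$ runs. Points on the moment curve attain this bound, and they maximize every convexly weighted count of separable subsets. The same method proves the conjecture of Eckhoff, Linhart, and Welzl for arrangements of half-spaces in $\mathbb R^d$. This extends McMullen's upper bound theorem to vertices that violate at most $k$ constraints, and was previously known for $d\le4$ and otherwise up to a factor of two. The version of the conjecture for subsets of at most $k$ points is obtained for $k\le N/(d+1)$, and for all $k$ after one further summation.

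**Key Words:** Cover's theorem; $k$-sets; Linear binary classification; Permutation test; Runs test; Upper bound theorem.

## 1. INTRODUCTION

A common way to display the difference between two multivariate samples is to train a linear classifier and plot the projections of the data on its normal vector. Wei, Lee, Wichers, and Marron (2016) showed that such plots can mislead. In one of their breast cancer datasets two subtypes are separated without overlap, yet the difference is not significant. Their remedy, the direction-projection-permutation (DiProPerm) test, retrains the classifier on permuted labels to learn how much separation chance produces on the data at hand.

This article asks how often chance can produce perfect separation on *any* dataset. If $d\ge N-1$, every labeling of $N$ points in general position is separable. The question has content once the classifier uses fewer features, for example a few genes or the leading principal components.

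Consider 50 patients, five of whom have a rare subtype, and four features chosen without looking at the labels. Suppose a hyperplane isolates the five. Is that significant, whatever the geometry of the data? The classical count of Cover (1965) cannot say, because it ignores class sizes. Counting by class size leads to a problem in discrete geometry that has been open since the 1990s. We return to this example in Section 5.

### 1.1 The Setup

Let $Z_1,\dots,Z_N\in\mathbb R^d$ be the pooled observations from two distributions $F_1$ and $F_2$, with $d\ge1$ and $N\ge d+2$. Unless stated otherwise they are in general position, meaning that no $d+1$ lie on a hyperplane. Call $K\subseteq[N]=\{1,\dots,N\}$ *separable* if some affine function is negative at $Z_i$ for $i\in K$ and positive at the other points. Let $a_k$ be the number of separable sets of size $k$, also called *$k$-sets*.

Under $H_0:F_1=F_2$, the labels are independent of the pooled data. If the first class has fixed size $m$, or if each observation belongs to it independently with probability $p$, the conditional probability of separation is, respectively,

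$$
\Pi_m=\frac{a_m}{\binom Nm},\qquad P_p=\sum_{k=0}^N a_k\,p^k(1-p)^{N-k}. \tag{1}
$$

Thus $\Pi_m$ is the permutation $p$-value of an observed perfect separation. Cover's theorem states that

$$
\sum_k a_k=2\sum_{j=0}^d\binom{N-1}{j}. \tag{2}
$$

Hence $P_{1/2}$ does not depend on the data. The individual $a_k$ do.

A related count is the number $e_k$ of *$k$-facets*. These are the oriented hyperplanes through $d$ of the points that have exactly $k$ points on their negative side.

A star will mark quantities computed for the *moment curve* $Z_i=(i,i^2,\dots,i^d)$. Affine functions on this curve are polynomials of degree at most $d$. So $a_k^*$ is the number of binary strings of length $N$ with $k$ ones and at most $d+1$ runs, the count behind the runs test of Wald and Wolfowitz (1940). A polynomial with $d$ simple roots alternates in sign over the $d+1$ intervals they determine, which gives

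$$
e_k^*=\binom{k+j_1}{j_1}\binom{N-d-k+j_2}{j_2}+\binom{k+j_2}{j_2}\binom{N-d-k+j_1}{j_1}.
$$

Here and throughout, $j_1=\lfloor d/2\rfloor$ and $j_2=d-1-j_1$. We write $a_{\le k}=a_0+\dots+a_k$, and similarly for the other sequences.

### 1.2 Related Work

The upper bound theorem of McMullen (1970) says that $e_0\le e_0^*$. Eckhoff (1993), Linhart (1994), and Welzl (2001) conjectured, in closely related forms, that the moment curve remains extremal for cumulative counts with $k$ up to about $(N-d)/2$. For point sets the conjecture reads

$$
a_{\le k}\le a^*_{\le k},\qquad e_{\le k}\le e^*_{\le k}. \tag{3}
$$

For $N$ half-spaces in general position in $\mathbb R^d$, it says that at most $e^*_{\le k}$ vertices of the arrangement lie outside $k$ or fewer of the half-spaces. A version for hemispheres contains both forms.

The point-set form is known in the plane (Peck 1985; Alon and Győri 1986), in $\mathbb R^3$ (Welzl 2001), and for $d=N-4$ (Streltsova and Wagner 2025). Linhart (1994) proved the half-space form for $d\le4$. For general $d$, Clarkson and Shor (1989) found the order of magnitude, with a constant depending on $d$. The strongest general result we know of is due to Wagner (2006). He proved the half-space form up to a factor of 2, and hence the facet inequality in (3) up to a factor of 4.

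Several ideas used here come from this literature.

- Classifying vertices by both index and level is due to Mulmuley (1993).
- Clarkson (1993) bounded the number of vertices of index zero. Wagner (2006) reduced the conjecture to bounds on partial sums of Mulmuley's array.
- Summing over deleted constraints is the sampling device of Clarkson and Shor.
- Our recursion extends McMullen's comparison of a polytope with one of its facets.
- The polynomial $\eta$ below consists, up to conventions, of the double partial sums of the $g$-matrix of Streltsova and Wagner (2025). Lemma A.5 is a form of their linear relations.

The new ingredient is the coefficientwise positivity in Lemma A.2.

On the statistical side, Candès and Sur (2020) located the separability threshold for Gaussian features, allowing unequal classes. Häberle and Bölcskei (2026) extended Cover's function-counting theory to data with low-dimensional structure. The bounds below make no distributional assumption and keep track of class size.

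### 1.3 Overview

Section 2 presents the counting method and Section 3 the results. Section 4 compares them with earlier bounds, and Section 5 completes the opening example. Formal statements and proofs are in Appendix A. Appendix B works through the smallest nontrivial configuration.

## 2. METHODOLOGY

The argument has three steps.

1. **Encoding.** Treat each observation as a constraint that may be kept, dropped, or turned into an equality. Record the feasible choices in a generating function.
2. **Deletion and contraction.** Remove one constraint at a time to show that certain multiples of this function have nonnegative coefficients.
3. **Reflection.** Compare with the moment curve for up to $d/2$ equalities, and obtain the remaining coefficients by symmetry.

### 2.1 Encoding

We use two kinds of systems, each with a dimension $d\ge0$.

An *affine system* consists of affine functions $u_1,\dots,u_N$ on a $d$-dimensional affine space. Any $d$ or fewer must have linearly independent gradients, and no $d+1$ may have a common zero. A *vertex* is a common zero of $d$ of the functions. Its *level* is the number of functions that are negative there.

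A *spherical system* consists of linear forms $u_1,\dots,u_N$ on a $(d+1)$-dimensional vector space, any $d+1$ or fewer of which are independent. Only nonzero arguments $w$ are allowed. A vertex is a ray on which $d$ forms vanish, and $e_k$ counts the vertices of level $k$. A set $K$ is separable if some $w$ makes $u_i(w)$ negative for $i\in K$ and positive otherwise, and $a_k$ counts the separable sets of size $k$.

Cover's formula (2) holds for all spherical systems. A dataset gives the spherical system $u_i(w)=w_0+(w_1,\dots,w_d)\cdot Z_i$, and the definitions then agree with Section 1.1.

In either kind of system, at most $d$ functions vanish at any allowed $w$, and their gradients are independent. A small move of $w$ can therefore give these functions any prescribed signs in $\{-,0,+\}$ while preserving the other signs. We refer to this as *perturbation*.

A *subproblem* is a pair $(I,J)$ of disjoint subsets of $[N]$. It is *feasible* if

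$$
P(I,J)=\{w:\ u_i(w)=0\text{ for }i\in I,\quad u_i(w)\ge0\text{ for }i\notin I\cup J\}
$$

contains an allowed point. By perturbation, making any of the inequalities strict does not affect feasibility.

Give $(I,J)$ the weight $\xi^{|I|}\zeta^{|J|}$, where

$$
\xi=\frac{x}{1-x},\qquad \zeta=\frac{y}{1-y}.
$$

Let $F$ and $\bar F$ be the total weights of the feasible and infeasible subproblems, regarded as formal power series in $x$ and $y$. Their sum is

$$
T=(1+\xi+\zeta)^N=\left\{\frac{1-xy}{(1-x)(1-y)}\right\}^N .
$$

For any series $G$, we write $G_{jk}$ for the coefficient of $x^jy^k$.

### 2.2 Deletion and Contraction

The *deletion* of a system omits $u_N$. The *contraction* restricts the other functions to $\{u_N=0\}$, lowering $d$ by one. Both are again systems of the same kind. We mark their generating functions by one prime and two primes, respectively.

Consider an affine system. A nonempty polyhedron of the deletion either meets $\{u_N=0\}$ or lies entirely on one side of it. In the first case it is counted by the contraction. In the second it has a unique point closest to that hyperplane, and this point is a vertex. Grouping subproblems by that vertex produces a polynomial with nonnegative coefficients.

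### 2.3 Reflection

On the moment curve every subproblem with $|I|\le d/2$ is feasible, as the polynomial $\prod_{i\in I}(t-i)^2$ shows. Therefore

$$
F^*\equiv T\pmod{x^{j_1+1}}. \tag{4}
$$

In these degrees, the difference $F^*-F$ between the moment curve and any other system is simply $\bar F$, which Step 2 controls. The higher degrees follow by reversing an objective function, or from the Dehn–Sommerville relations.

## 3. THEORETICAL PROPERTIES OF CHANCE SEPARATION

Theorem A.1 in Appendix A proves the Eckhoff–Linhart–Welzl conjecture for half-spaces. In every dimension,

$$
\#\{\text{vertices of level at most }k\text{ in an affine system}\}\le e^*_{\le k}. \tag{5}
$$

The case $k=0$ is the upper bound theorem. For linear classifiers with one coefficient held fixed, the vertices are the classifiers passing through $d$ observations, and the level is the number of training errors.

Theorem A.2 concerns all datasets and all class sizes. For every convex function $\psi$,

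$$
\sum_k\psi(k)\,a_k\le\sum_k\psi(k)\,a_k^*. \tag{6}
$$

The same holds for $e_k$. By (2), the constant function gives equality. So all datasets have equally many separable labelings, and (6) says that the moment curve has the most unbalanced ones. For strictly convex $\psi$, equality holds exactly when the points are *neighborly*, meaning that any $d/2$ or fewer of them span a face of the convex hull.

The choice $\psi(l)=(k+1-l)_+$ gives (3) summed once more over $k$. Theorem A.3 removes this extra summation whenever $k$ is below the half-space depth of some generic point. In particular, every dataset satisfies

$$
a_{\le k}\le a^*_{\le k}\ \ \text{for }k\le\Big\lfloor\frac N{d+1}\Big\rfloor,\qquad
e_{\le k}\le e^*_{\le k}\ \ \text{for }k<\Big\lfloor\frac N{d+1}\Big\rfloor. \tag{7}
$$

Corollary A.1 gives the statistical consequences. Let $R$ be the number of runs in $N$ independent Bernoulli$(p)$ trials. Then

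$$
\Pr(R\ge N-d)\ \le\ P_p\ \le\ \Pr(R\le d+1). \tag{8}
$$

At $p=1/2$ the two bounds coincide with Cover's value. The upper bound is attained for all $N$, $d$, and $p$. For permutation tests with $m/N\to p$, the worst-case probability of separation changes from zero to one at $d/N=2p(1-p)$.

*Remark 1.* Separable sets stay separable when the data are moved slightly. The upper bounds on $a_{\le k}$ in (7), on $P_p$, and on $\Pi_m$ therefore hold without general position. They apply to any $d$ features computed from the pooled data without the labels. If the classifier selects $d$ of $M$ available features, the bounds are multiplied by $\binom Md$.

*Remark 2.* The full conjecture (3) for point sets is not proved here. Outside the range of Theorem A.3 we obtain (6), together with $e_{\le k}\le2e^*_{\le k}$ for $k<N-d$. The latter follows by applying (5) on the two affine hyperplanes $\ell(w)=\pm1$, for a generic linear form $\ell$.

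## 4. COMPARISON WITH OTHER BOUNDS

| Quantity | Earlier general bound | Bound proved here |
|---|---|---|
| Vertices of level $\le k$, half-spaces in $\mathbb R^d$ | $2e^*_{\le k}$ (Wagner 2006) | $e^*_{\le k}$, as conjectured |
| $e_{\le k}$ for $k<\lfloor N/(d+1)\rfloor$ | $4e^*_{\le k}$ (Wagner 2006) | $e^*_{\le k}$, attained |
| $e_{\le k}$ for larger $k$ | $4e^*_{\le k}$ (Wagner 2006) | $2e^*_{\le k}$ |
| Convexly weighted sums of $a_k$ | Exact for affine weights (Cover 1965) | Exact maximum for all convex weights |

The statistical consequences need less than the counting theorems do. Inequality (8) uses only exponential weights, and it can also be derived from Lemma A.5 and identity (A.6) by applying McMullen's theorem to every subsample. The threshold $2p(1-p)$ is insensitive to constant factors. Inequalities (5)–(7) require the sign of each coefficient of a generating function, which a sampling argument does not supply.

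## 5. EXAMPLE

In the opening example $N=50$, $m=5$, and $d=4$. There are $\binom{50}{5}=2{,}118{,}760$ labelings. Cover's total is $463{,}052$. Using $a_5=a_{45}$, this gives only $\Pi_5\le0.11$.

Counting runs gives $a_k^*=50+25(k-1)(49-k)$ for $1\le k\le5$. Thus

$$
(a_0^*,\dots,a_5^*)=(1,\ 50,\ 1225,\ 2350,\ 3425,\ 4450).
$$

By (7), every dataset satisfies

$$
\Pi_5\le\frac{11{,}501}{2{,}118{,}760}<0.0055.
$$

Perfect separation is therefore significant at the 1% level, whatever the data, and no classifier needs to be retrained. For comparison, the moment curve has $\Pi_5\approx0.0021$.

## 6. SUMMARY

Under the null hypothesis with independent labels, linear separation in $d$ dimensions is never more likely than seeing at most $d+1$ runs. Behind this bound is a positivity property of the feasible subproblems of a linear program. The same property proves the generalized upper bound conjecture for half-spaces in all dimensions. For point sets it gives the conjecture up to the depth of the data, and in convex order throughout. The unsummed inequality beyond that depth remains open.

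## APPENDIX A: COUNTING THEOREMS

**Theorem A.1.** *Let $N>d\ge1$ and $0\le k<N-d$. An affine system of $N$ functions in dimension $d$ has at most $e^*_{\le k}$ vertices of level at most $k$.*

The proof uses two lemmas. Call an affine function $c$ *generic* if its gradient is not in the span of any $d-1$ of the gradients of the $u_i$. For a $d$-element set $B$, let $w_B$ be the vertex at which $u_i$ vanishes for $i\in B$. There is a unique expansion

$$
c=c(w_B)+\sum_{i\in B}\lambda_iu_i,
$$

and genericity makes every $\lambda_i$ nonzero. Put

$$
A_B=\{i\in B:\lambda_i<0\},\qquad K_B=\{i\notin B:u_i(w_B)<0\}.
$$

The *index* of the vertex is $|A_B|$, and its level is $|K_B|$.

**Lemma A.1.** *Consider an affine system with $N\ge d\ge1$ and a generic $c$. The polyhedron $P(I,J)$ is nonempty with $c$ bounded below on it if and only if, for some $d$-element set $B$,*

$$
A_B\subseteq I\subseteq B,\qquad K_B\subseteq J\subseteq[N]\setminus B. \tag{A.1}
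$$

*The set $B$ is then unique, and the minimum is $c(w_B)$. The subproblems satisfying* (A.1) *for a given $B$ have total weight*

$$
\frac{x^{|A_B|}\,y^{|K_B|}}{(1-x)^d(1-y)^{N-d}}. \tag{A.2}
$$

*Proof.* Suppose (A.1) holds. Then $w_B\in P(I,J)$, and every $w\in P(I,J)$ satisfies

$$
c(w)-c(w_B)=\sum_{i\in B\setminus I}\lambda_iu_i(w)\ge0.
$$

Equality holds only at $w_B$. So $w_B$ is the unique minimizer, and it determines $B$.

Conversely, an affine function bounded below on a nonempty polyhedron attains its minimum, say at $w$. Let $B=\{i\notin J:u_i(w)=0\}$, so that $I\subseteq B$ and $|B|\le d$. By linear programming duality, the gradient of $c$ is a combination of the gradients indexed by $B$, with nonnegative coefficients outside $I$. Genericity forces $|B|=d$. The sign condition gives $A_B\subseteq I$, and feasibility of $w=w_B$ gives $K_B\subseteq J$.

Finally, the sum of $\xi^{|I|}$ over $A_B\subseteq I\subseteq B$ is

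$$
\xi^{|A_B|}(1+\xi)^{d-|A_B|}=\frac{x^{|A_B|}}{(1-x)^d}.
$$

The sum over $J$ is computed in the same way. ∎

**Lemma A.2.** *For an affine system with any $N,d\ge0$, define*

$$
\Phi=(1-x)^d(1-y)^{N-d-1}F,\qquad \bar\Phi=(1-x)^d(1-y)^{N-d-1}\bar F.
$$

*Then* (a) *$\Phi_{jk}\ge0$ whenever $k\le N-d$, and* (b) *$\bar\Phi_{jk}\ge0$ whenever $j\le d$.*

*Proof.* We use induction on $N$, with two base cases.

Suppose $N\le d$. Every subproblem is feasible, so $\bar\Phi=0$. Statement (a) is empty if $N<d$. If $N=d$, it concerns only $\Phi(x,0)=(1-x)^d(1+\xi)^d=1$.

Suppose $d=0$. The $u_i$ are nonzero constants. Let $b$ of them be negative. A subproblem is feasible exactly when $I$ is empty and $J$ contains those $b$ indices. Hence

$$
\Phi=\frac{y^b}{1-y},\qquad \bar\Phi(0,y)=\frac{1-y^b}{1-y},
$$

and both statements hold.

Now let $N>d\ge1$. By convexity, the polyhedra of the deletion fall into four classes:

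- those that are empty, of total weight $\bar F'$;
- those that meet $\{u_N=0\}$, of total weight $F''$;
- the nonempty ones inside $\{u_N>0\}$, of total weight $W_+$;
- the nonempty ones inside $\{u_N<0\}$, of total weight $W_-$.

The last two classes are those on which $u_N$, respectively $-u_N$, has a positive minimum. Both functions are generic for the deletion. By Lemma A.1, applied to its $N-1$ functions,

$$
Q_\pm=(1-x)^d(1-y)^{N-d-1}W_\pm
$$

is a sum of monomials, one for each vertex of the deletion at which $\pm u_N>0$. In particular $Q_\pm$ has nonnegative coefficients.

Next, split the subproblems of the full system according to whether the index $N$ lies in $J$, in neither set, or in $I$. This gives

$$
F=\zeta F'+(F''+W_+)+\xi F'',\qquad
\bar F=\zeta\bar F'+(\bar F'+W_-)+\xi\bar F''.
$$

Multiply by $(1-x)^d(1-y)^{N-d-1}$. The deletion has parameters $(N-1,d)$ and the contraction has parameters $(N-1,d-1)$, so

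$$
\Phi=y\,\Phi'+\Phi''+Q_+,\qquad \bar\Phi=\bar\Phi'+x\,\bar\Phi''+Q_-. \tag{A.3}
$$

By induction, $\Phi'$ is nonnegative in $y$-degrees up to $N-d-1$, and $\Phi''$ in $y$-degrees up to $N-d$. This proves (a). Likewise $\bar\Phi'$ is nonnegative in $x$-degrees up to $d$, and $\bar\Phi''$ in $x$-degrees up to $d-1$. This proves (b). ∎

*Proof of Theorem A.1.* Fix a generic $c$, and let

$$
V(x,y)=\sum_Bx^{|A_B|}y^{|K_B|}.
$$

Each subproblem is infeasible, has a finite minimum, or is feasible with $c$ unbounded below.

There are finitely many subproblems. So for sufficiently large $L$, those of the third kind are exactly those whose polyhedra meet $\{c=-L\}$. Take $L$ large enough that this hyperplane also contains no vertex. Since $c$ is generic, the restrictions of the $u_i$ to it form an affine system of $N$ functions in dimension $d-1$. Denote its series by $F^\circ$ and $\Phi^\circ$.

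By Lemma A.1,

$$
T=\frac{V}{(1-x)^d(1-y)^{N-d}}+\bar F+F^\circ.
$$

Put $H=(1-x)^{d-1}(1-y)^{N-d-1}T$. Then

$$
H=\frac{V}{(1-x)(1-y)}+\frac{\bar\Phi}{1-x}+\frac{\Phi^\circ}{1-y}.
$$

By Lemma A.2, the last two terms have nonnegative coefficients for $j\le d$ and $k\le N-d$. In that range,

$$
\#\{B:\ |A_B|\le j,\ |K_B|\le k\}\le H_{jk}. \tag{A.4}
$$

Replacing $c$ by $-c$ replaces each index $|A_B|$ by $d-|A_B|$. Every vertex has index at most $j_1$ for $c$, or index at most $j_2$ for $-c$. The number of vertices of level at most $k$ is therefore at most $H_{j_1k}+H_{j_2k}$.

It remains to identify this number with $e^*_{\le k}$. We record two facts about an arbitrary spherical system, which are also used later.

First, group the subproblems by $S=[N]\setminus J$. Then

$$
(1-x)^dF=\sum_S\zeta^{N-|S|}h_S(x),\qquad
h_S(x)=\sum_{\substack{I\subseteq S\\ (I,\,[N]\setminus S)\text{ feasible}}}x^{|I|}(1-x)^{d-|I|}.
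$$

Suppose $|S|\ge d+1$. The cone $\{u_i\ge0,\ i\in S\}$ contains no line. If it is $\{0\}$, then $h_S=0$. Otherwise it has interior points, by perturbation, and its section by $\sum_{i\in S}u_i=1$ is a simple $d$-polytope. The feasible sets $I$ index the nonempty faces of this polytope, so $h_S$ is its $h$-polynomial. In both cases the Dehn–Sommerville relations (Ziegler 1995, chap. 8) give

$$
h_S(x)=x^dh_S(1/x).
$$

Second, put $x=1$ in $(1-x)^dF$, so that only the sets with $|I|=d$ contribute. Each such $I$ determines two opposite vertices, whose negative sets $K$ and $K'$ partition $[N]\setminus I$. The subproblem is feasible exactly when $J\supseteq K$ or $J\supseteq K'$. Hence

$$
\big[(1-x)^dF\big]_{x=1}=\frac{\sum_le_l\,y^l-\binom Nd\,y^{N-d}}{(1-y)^{N-d}}. \tag{A.5}
$$

Apply these facts to $G=(1-x)^d(1-y)^{N-d-1}F^*$. For $k<N-d$, only the sets with $|S|\ge d+1$ contribute to the coefficient of $y^k$. Thus $G_{jk}=G_{d-j,k}$. By (A.5), $\sum_{j=0}^dG_{jk}=e^*_{\le k}$. By (4), $H_{jk}=G_{0k}+\dots+G_{jk}$ for $j\le j_1$. Since $j_2\le j_1$ and $j_1+j_2=d-1$,

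$$
H_{j_1k}+H_{j_2k}=\sum_{j=0}^dG_{jk}=e^*_{\le k}.\qquad∎
$$

The next theorem applies to all spherical systems, and so to linear classifiers with or without an intercept.

**Theorem A.2.** *Consider a spherical system with $d\ge0$ and $N\ge d+2$. For every convex sequence $\psi(0),\dots,\psi(N)$,*

$$
\sum_k\psi(k)a_k\le\sum_k\psi(k)a_k^*,\qquad \sum_k\psi(k)e_k\le\sum_k\psi(k)e_k^*.
$$

*If $\psi$ is strictly convex, equality in either holds if and only if $(I,\emptyset)$ is feasible for every $I$ with $|I|\le d/2$. For a dataset this means that the points are neighborly.*

Three more lemmas are required.

**Lemma A.3.** *For a spherical system with any $N,d\ge0$, the series $\Theta=(1-x)^d(1-y)^{N-d-2}\bar F$ satisfies $\Theta_{jk}\ge0$ for $j\le d$.*

*Proof.* We use induction on $N$. If $N=0$, then $\bar F=0$.

Let $N\ge1$. The restrictions of $u_1,\dots,u_{N-1}$ to $\{u_N=1\}$ form an affine system of dimension $d$. Write $\bar\Phi^{\rm aff}$ for its series from Lemma A.2. By perturbation and scaling, a subproblem with $N\notin I\cup J$ is feasible exactly when the corresponding subproblem of this affine system is.

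Splitting according to the role of the index $N$ gives, for $d\ge1$,

$$
\Theta=y\,\Theta'+\bar\Phi^{\rm aff}+x\,\Theta''.
$$

The induction hypothesis and Lemma A.2(b) show that all three terms are nonnegative in $x$-degrees up to $d$. For $d=0$ the first two terms are unchanged. The subproblems with $N\in I$ contribute a multiple of $x$, which does not affect the claim. ∎

**Lemma A.4.** *For a spherical system with $N\ge d+2$,*

$$
\eta(x,y)=(1-x)^d(1-y)^{N-d-2}(F^*-F)
$$

*is a polynomial of degree at most $d$ in $x$ and at most $N-d-2$ in $y$. Its coefficients satisfy $\eta_{jk}=\eta_{d-j,k}\ge0$.*

*Proof.* If $|S|\le d+1$, the feasible sets $I\subseteq S$ are those with $|I|\le d$, whatever the system. These terms cancel, leaving

$$
\eta=\sum_{|S|\ge d+2}y^{N-|S|}(1-y)^{|S|-d-2}\{h_S^*(x)-h_S(x)\}. \tag{A.6}
$$

This proves the degree bounds, and the Dehn–Sommerville relations give the symmetry. By (4), $\eta_{jk}=\Theta_{jk}$ for $j\le d/2$. These coefficients are nonnegative by Lemma A.3, and symmetry covers the rest. ∎

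**Lemma A.5.** *Under the same assumptions,*

$$
\sum_k(a_k^*-a_k)t^k=(1-t)^2\eta(t,t),\qquad
\sum_k(e_k^*-e_k)t^k=(1-t)^2\eta(1,t).
$$

*Proof.* The second identity follows from (A.5).

For the first, fix a proper subset $A$ of $[N]$. The set $\Omega=\{w:u_i(w)>0\text{ for }i\notin A\}$ is open and convex, and it excludes the origin. The hyperplanes indexed by $A$ cut $\Omega$ into one region for each separable $K\subseteq A$.

The number of regions also equals the number of sets $I\subseteq A$ for which $\{u_i=0,\ i\in I\}$ meets $\Omega$. This classical count (see Zaslavsky 1975) follows by induction. The two numbers agree when there are no hyperplanes. Adding a hyperplane increases each by the corresponding number for the section of $\Omega$ by that hyperplane. Consequently,

$$
\#\{K\subseteq A:\ K\text{ separable}\}=\#\{(I,J)\text{ feasible}:\ I\cup J=A\}.
$$

For $A=[N]$, the left side is given by (2) and the right side is $\sum_{j\le d}\binom Nj$. They differ by a constant $\gamma$ that depends only on $N$ and $d$.

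Multiply by $t^{|A|}(1-t)^{N-|A|}$ and sum over all $A$. The result is

$$
\sum_ka_kt^k=(1-t)^NF(t,t)+\gamma t^N.
$$

Subtracting this from the same identity for the moment curve completes the proof. ∎

*Proof of Theorem A.2.* Write $\eta(t,t)=\sum_{l=0}^{N-2}b_lt^l$. By Lemma A.4, every $b_l$ is nonnegative. By Lemma A.5,

$$
\sum_k\psi(k)(a_k^*-a_k)=\sum_lb_l\{\psi(l)-2\psi(l+1)+\psi(l+2)\}\ge0.
$$

The same argument with $\eta(1,t)$ treats $e_k$.

For strictly convex $\psi$, either equality is equivalent to $\eta=0$. By symmetry and (4), this means $\bar F\equiv0\pmod{x^{j_1+1}}$. That is, every subproblem with $|I|\le d/2$ is feasible. It suffices to check $J=\emptyset$, because dropping constraints preserves feasibility. ∎

**Theorem A.3.** *Let $Z_1,\dots,Z_N\in\mathbb R^d$ be in general position, with $d\ge1$ and $N\ge d+2$. Let $D\ge1$ be an integer such that the interiors of the convex hulls of all $(N-D+1)$-point subsets have a common point. Then*

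$$
a_{\le k}\le a^*_{\le k}\quad(k\le D),\qquad e_{\le k}\le e^*_{\le k}\quad(k<D).
$$

*The value $D=\lfloor N/(d+1)\rfloor$ always qualifies.*

*Proof.* The common intersection is open, so it contains a point that lies on no hyperplane spanned by the data. Translate this point to the origin. The functions $1+w\cdot Z_i$ then form an affine system on $\mathbb R^d$. Let $\bar\Phi^{\rm aff}$ be its series.

Suppose $|J|<D$. A nonzero affine function that is nonnegative at every $Z_i$ with $i\notin J$ is positive at the origin. It can be scaled to equal one there. So the spherical system of the data and this affine system have the same feasible subproblems with $|J|<D$. It follows that

$$
(1-y)\Theta\equiv\bar\Phi^{\rm aff}\pmod{y^D}.
$$

Put $\kappa=(1-y)\eta$. For $j\le d/2$ and $l<D$, Lemma A.2(b) gives $\kappa_{jl}=\bar\Phi^{\rm aff}_{jl}\ge0$. By the symmetry in Lemma A.4, $\kappa_{jl}\ge0$ for all $j$ when $l<D$.

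Also $\kappa_{0l}=0$ for every $l$. This is because the constant function 1 makes every subproblem with $I=\emptyset$ feasible, for any dataset.

Lemma A.5 now gives

$$
a^*_{\le k}-a_{\le k}=\sum_{j+l=k}\kappa_{jl},\qquad
e^*_{\le k}-e_{\le k}=\sum_j\kappa_{jk}.
$$

Both sums are nonnegative in the stated ranges.

Finally, let $D=\lfloor N/(d+1)\rfloor$. Any $d+1$ subsets of size $N-D+1$ share at least $N-(d+1)(D-1)\ge d+1$ points. The interiors of their convex hulls therefore share the interior of a simplex. Helly's theorem gives a point common to all of them. ∎

Applied to the moment curve, this construction gives an affine system with exactly $e^*_{\le k}$ vertices of level at most $k$, for each $k<D$. Theorem A.1 is thus attained at least for $k<\lfloor N/(d+1)\rfloor$.

**Corollary A.1.** *Every dataset in general position with $N\ge d+2$ satisfies* (8), *and*

$$
\Pi_m\le\binom Nm^{-1}\sum_{k=0}^m(m+1-k)\,a_k^*.
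$$

*Suppose $N\to\infty$ with $m/N\to p\in(0,1)$ and $d/N\to\delta<1$. The supremum of $\Pi_m$ over datasets tends to zero exponentially fast if $\delta<2p(1-p)$. It tends to one if $\delta>2p(1-p)$.*

*Proof.* The two upper bounds are Theorem A.2 with $\psi(k)=p^k(1-p)^{N-k}$ and $\psi(k)=(m+1-k)_+$.

For the lower bound in (8), let $\Lambda=\{\lambda\in\mathbb R^N:\sum_i\lambda_iu_i=0\}$, which has dimension $N-d-1$. A nonzero element of $\Lambda$ has at least $d+2$ nonzero coordinates. The coordinate forms therefore make up a spherical system on $\Lambda$ of dimension $N-d-2$.

By Gordan's theorem, $K$ fails to be separable exactly when some nonzero $\lambda\in\Lambda$ is nonpositive on $K$ and nonnegative elsewhere. By perturbation, this means that $K$ is separable in the new system. Theorem A.2 applied to that system gives $1-P_p\le\Pr(R\le N-d-1)$.

For the limits, take independent labels with success probability $m/N$. The event that there are exactly $m$ successes has probability at least $1/(N+1)$, since $m$ is the mode. Hence

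$$
\Pi_m\le(N+1)\Pr(R\le d+1),\qquad 1-\Pi_m^*\le(N+1)\Pr(R>d+1).
$$

Here $E(R)/N\to2p(1-p)$, and changing one label changes $R$ by at most two. The bounded differences inequality gives

$$
\Pr\{|R-E(R)|\ge\varepsilon N\}\le2e^{-\varepsilon^2N/2},
$$

which proves both limits. ∎

## APPENDIX B: GEOMETRY OF FOUR POINTS

Take $N=4$ and $d=2$. The moment curve gives a convex quadrilateral, for which $(a_0^*,\dots,a_4^*)=(1,4,4,4,1)$. The only other configuration is a triangle with an interior point $Z_4$, for which $(a_0,\dots,a_4)=(1,3,6,3,1)$. Both have 14 separable sets, as (2) requires.

In the second configuration, exactly one subproblem with $|I|\le1$ is infeasible. No line through $Z_4$ has the other three points on one side. Thus $\bar F\equiv x\pmod{x^2}$, and reflection gives $\eta=x$. Lemma A.5 predicts the difference $t(1-t)^2=t-2t^2+t^3$, which matches the two lists.

Moving $Z_4$ across an edge of the triangle therefore exchanges two balanced separable labelings for two unbalanced ones. It raises $P_p$ by $p(1-p)(1-2p)^2$. Lemmas A.4 and A.5 show that in every dimension, the counts of any dataset differ from those of the moment curve by a nonnegative number of such exchanges at each class size.
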